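# ON THE OPTIMAL CONVERGENCE RATE OF DERIVATIVE-FREE METHODS FOR EQUATIONS WITH HIDDEN MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li [Pac. J. Optim., 14 (2018) 723–737] equipped hyperplane projection methods with a line search that is essentially an angle test. They also ran these methods on natural residuals of variational inequalities, which need not be monotone. We determine how fast one can converge with either kind of information. Let $H$ be monotone and $L$-Lipschitz, and let its variational inequality over a closed convex set $S$ have a solution at distance $R$ from the initial point. First, the directions $H(x)/\|H(x)\|$ alone suffice to reach any sufficiently small residual $\varepsilon$ in $O(LR/\varepsilon)$ evaluations, and in $O((1+L/\gamma)\log(1/\varepsilon))$ evaluations under a local error bound with constant $\gamma$. The method does not know $L$, $R$ or $\gamma$. It solves an auxiliary problem over $S$ exactly, in closed form when $S=\mathbb R^n$. Second, if only the natural residual can be evaluated and $L\ge1$ is known, then the optimal residual after $N$ evaluations has order $L^2R/(N+L)$. The matching lower bounds concern deterministic methods in dimension proportional to $N$.

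**Key words:** *monotone equations; variational inequalities; direction oracle; natural residual; error bound; optimal convergence rate*

**Mathematics Subject Classification:** *90C33, 65K15, 90C60*

## 1 Introduction

This paper studies monotone problems in which the monotone map itself cannot be evaluated. Solodov and Svaiter [17] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Li and Li [13] combined this technique with conjugate gradient type directions, and many variants followed; see [10] for a recent one. Zhou and Li [22] introduced a new line search in order to obtain Q-linear convergence. They closed by asking about the choice of stepsize, local error bounds, and equations that are not monotone.

Two features of [22] give the last question a precise form. First, its line search and its projection step use only the *direction* of the map at the trial point. Directions are unchanged when a monotone map is multiplied by a positive function, although monotonicity and even continuity may be lost. Second, four of its test problems are *natural residuals* of monotone variational inequalities, treated as ordinary equations. Such residuals are monotone only under additional conditions [21]. In both cases a monotone map is hidden behind the observed one, and we ask how much speed this costs.

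When the values of a monotone Lipschitz map are available, the optimal residual after $N$ evaluations has order $1/N$. Using the anchoring of Halpern [9], Diakonikolas [5] reached this rate up to a logarithm. Yoon and Ryu [20] and Lee and Kim [12] attained it for equations, and Cai, Oikonomou and Zheng [2] attained it with constraints. Lower bounds are given in [14, 15, 20]. These methods use the magnitudes of the values, as do adaptive methods such as [16, 18].

Much less is known for the observed maps above. A positive multiple of a monotone map is pseudomonotone. If it is also Lipschitz continuous, the general theory of Dang and Lan [4] gives the rate $1/\sqrt N$. For natural residuals, Fukushima [7] and Xia and Wang [19] established descent and stability properties. We know of no earlier $1/N$ rate, for general monotone Lipschitz maps, from either kind of information.

We prove the following for solvable problems with a monotone $L$-Lipschitz map.

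- Losing the magnitudes costs only an absolute constant factor in the number of evaluations, for small tolerances. One method, which needs no problem constants, attains both the optimal sublinear rate and the optimal linear rate under an error bound. Its iterates converge to a solution (Theorems 3.4 and 3.6).
- Seeing only the natural residual still allows the rate $1/N$ when $L$ is known. For $N\ge L\ge1$ it costs a factor of order $L$, and no deterministic method avoids this factor in high dimension (Theorems 3.9 and 4.2). The methods of [22] can diverge on such equations (Example 4.3).

Both of our algorithms combine anchoring with the extragradient step of Korpelevich [11]. Normalized steps of geometrically decreasing length are classical in subgradient optimization [8]. The decrease of a residual along extragradient steps was proved in [1], and anchor weights that depend on the residual appear in [18]. Our main new device is a fractional subproblem. Its solution depends only on a direction, while its optimal value, which the method never learns, serves as a Lyapunov function. The potential for the second algorithm combines the gap function of [7] with the potential of [12].

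Section 2 states the algorithms, and Section 3 proves their rates. Section 4 contains the lower bounds and the example. Section 5 concludes.

## 2 Algorithms and Line Search

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, with projection $P_S$ and normal cone $N_S$. We seek $x^*\in S$ such that

$$\langle H(x^*),x-x^*\rangle\ge0,\qquad \forall x\in S. \tag{2.1}$$

For $S=\mathbb R^n$ this is the equation $H(x)=0$. The following assumption is in force throughout.

**Assumption 2.1.** The map $H:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous with constant $L>0$. The solution set $X^*$ of (2.1) is nonempty.

We write $R:=\operatorname{dist}(x_0,X^*)$, where $x_0$ is the initial point, and

$$u(x):=\frac{H(x)}{\|H(x)\|},\qquad F(x):=x-P_S(x-H(x)),\qquad r(x):=\operatorname{dist}\big(0,H(x)+N_S(x)\big).$$

We set $u(x):=0$ if $H(x)=0$. The map $F$ is the natural residual, and its zero set is $X^*$. Since $P_S$ is nonexpansive, $\|F(x)\|\le r(x)$ on $S$. For $S=\mathbb R^n$ we have $F=H$ and $r=\|H\|$.

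Given a direction $d_k$, the methods of [22] choose the largest $\alpha_k\in\{\beta\rho^i:i\ge0\}$ for which $z_k:=x_k+\alpha_kd_k$ satisfies

$$-\langle F(z_k),d_k\rangle\ge\sigma\|F(z_k)\|\,\|F(x_k)\|. \tag{2.2}$$

They then set

$$x_{k+1}:=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k). \tag{2.3}$$

Our first method knows $S$ and evaluates only $u$. To describe it, fix an anchor $a\in S$, a steplength $\alpha>0$ and an integer $K\ge4$. For $y\in S$ with $\|y-a\|\le K\alpha/2$, put

$$w:=\frac{y-a}{K\alpha},\qquad D:=\{d:\ y-\alpha d\in S\},\qquad q(d):=1+\|d\|^2-2\langle w,d\rangle .$$

Since $\|w\|\le1/2$, we have

$$\|d\|\le\tfrac12(1+\|d\|^2)\le q(d)\le\tfrac32(1+\|d\|^2). \tag{2.4}$$

For $h\in\mathbb R^n$ define

$$\nu(y,h):=\max_{d\in D}\frac{2\langle h,d\rangle}{q(d)}. \tag{2.5}$$

The maximum is attained and is nonnegative, because $0\in D$ and the quotient vanishes at infinity. Let $d(y,h)$ be a maximizer, chosen as $0$ when $\nu(y,h)=0$. By Lemma 2.4(ii) below, the maximizer is unique when $\nu(y,h)>0$. Multiplying $h$ by a positive number therefore multiplies $\nu(y,h)$ by that number and leaves $d(y,h)$ unchanged.

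**Algorithm 2.2.** Choose $x_0\in S$ and $\beta>0$. Set $k:=0$.

**Step 1.** Set $a:=x_k$, $\alpha:=\alpha_k:=2^{-k}\beta$ and $K:=4$. Report the point $z_k:=a-\alpha\, d(a,u(a))$.

**Step 2.** Set $y:=a$ and $i:=0$.

**Step 3.** Compute

$$d:=d(y,u(y)),\qquad z:=y-\alpha d,\qquad d_+:=d(y,u(z)),\qquad y_+:=y-\alpha d_+ .$$

Go to Step 5 unless

$$\nu(y,u(z))>0\quad\text{and}\quad 2\langle u(z),d_+-d\rangle\le\nu(y,u(z))\big(\|d_+-w\|^2+\|w\|^2\big). \tag{2.6}$$

**Step 4.** If $\|y_+-a\|>K\alpha/2$, double $K$ and go to Step 2. Otherwise set $y:=y_+$ and $i:=i+1$, and go to Step 3 if $i<12K$.

**Step 5.** Set $x_{k+1}:=y$, increase $k$ by one, and go to Step 1.

**Remark 2.3.** For $S=\mathbb R^n$ and $\|h\|=1$, the solution of (2.5) is the unit vector

$$d(y,h)=w+\frac{h}{\nu(y,h)},\qquad\frac1{\nu(y,h)}=\sqrt{1-\|w\|^2+\langle w,h\rangle^2}-\langle w,h\rangle .$$

Step 3 then takes $O(n)$ arithmetic operations and storage. If also $w=0$, then (2.6) reads $\langle u(z),u(y)\rangle\ge1/2$. This is the test (2.2) with $d_k=-F(x_k)$ and $\sigma=1/2$.

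For general $S$, a positive $\nu(y,h)$ is the zero of the decreasing function $t\mapsto\max_{d\in D}\{2\langle h,d\rangle-tq(d)\}$, $t>0$. Each value of this function costs one projection and no evaluation of $u$. We assume that (2.5) is solved exactly, and we count evaluations of $u$ only.

The next lemma collects the properties of the subproblem.

**Lemma 2.4.** *Let $\nu=\nu(y,h)$, $d=d(y,h)$ and $e\in D$.*

*(i) $\langle h-\nu(d-w),e-d\rangle\le0$. Equivalently, $\nu(d-w)-h\in N_S(y-\alpha d)$.*

*(ii) $2\langle h,e\rangle\le\nu\,(q(e)-\|e-d\|^2)$, with equality for $e=d$. Moreover, $\|d\|\le1$.*

*(iii) $|\nu(y,h)-\nu(y,h')|\le2\|h-h'\|$ for every $h'$.*

*(iv) If $\zeta\in N_S(y)$ and $\|h+\zeta+pw\|\le p$, then $\nu\le p$. In particular, $\nu\le2\|h+\zeta\|$ for every $\zeta\in N_S(y)$.*

*Proof.* The concave quadratic function $2\langle h,\cdot\rangle-\nu q(\cdot)$ is nonpositive on $D$ and vanishes at $d$. Its optimality condition is (i). Expanding it about $d$ and using (i) gives the first inequality in (ii). For $\nu>0$, the choice $e=0$ gives $\|d\|\le1$; for $\nu=0$ we have $d=0$. Part (iii) follows from (2.4).

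In (iv) we have $\langle\zeta,e\rangle\ge0$, so

$$2\langle h,e\rangle\le2\langle h+\zeta+pw,e\rangle-2p\langle w,e\rangle\le p\big(2\|e\|-2\langle w,e\rangle\big)\le p\,q(e).$$

The value $p=2\|h+\zeta\|$ is admissible because $\|w\|\le1/2$. □

Our second method does not know $S$ and evaluates only $F$. Put $\ell:=\sqrt{1+L^2}$.

**Algorithm 2.5.** Choose $x_0\in\mathbb R^n$. Let $\tau:=1/\ell$ and $t_k:=1+k\tau$. Set $k:=0$.

**Step 1.** Compute

$$\bar x_k:=\frac{t_kx_k+\tau x_0}{t_{k+1}},\qquad z_k:=\bar x_k-\frac{\tau t_k}{t_{k+1}}F(x_k).$$

**Step 2.** Compute

$$x_{k+1}:=\frac{\bar x_k+\tau\,(z_k-F(z_k))}{1+\tau}.$$

Increase $k$ by one and go to Step 1.

**Remark 2.6.** Natural residuals lie outside the usual relaxations of monotonicity, however small $L$ is. Take $S=\mathbb R\times\{0\}$ and $H(\xi_1,\xi_2)=L(\xi_2,-\xi_1)$. Then $F(\xi_1,\xi_2)=(L\xi_2,\xi_2)$, and $\langle F(x),x-x^*\rangle/\|F(x)\|^2$ is unbounded below near every solution $x^*$. Thus $F$ satisfies neither the weak Minty condition of [6] nor the comonotonicity condition of [2, 12].

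## 3 Global Convergence and Convergence Rates

We begin with Algorithm 2.2. The test (2.6) prevents the iterates from moving away from the solutions, and this bounds the cost of an iteration.

**Lemma 3.1.** *Iteration $k$ of Algorithm 2.2 ends after at most*

$$192+384\operatorname{dist}(x_k,X^*)/\alpha_k \tag{3.1}$$

*evaluations of $u$. Moreover, $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$ for every $x^*\in X^*$.*

*Proof.* Suppose that (2.6) holds, and let $e:=(y-x^*)/\alpha\in D$. Monotonicity and (2.1) give $\langle H(z),z-x^*\rangle\ge0$, that is, $\langle u(z),e-d\rangle\ge0$. By Lemma 2.4(i),

$$\nu(y,u(z))\langle d_+-w,e-d_+\rangle\ge\langle u(z),e-d_+\rangle\ge-\langle u(z),d_+-d\rangle .$$

With (2.6), this yields $2\langle d_+-w,e-d_+\rangle\ge-\|d_+-w\|^2-\|w\|^2$. Hence

$$\|e-d_+\|^2\le\|e-w\|^2+\|w\|^2 .$$

Since $y-\alpha w=(1-1/K)y+a/K$, we also have

$$\alpha^2\|e-w\|^2=\Big(1-\frac1K\Big)\|y-x^*\|^2+\frac1K\|a-x^*\|^2-(K-1)\alpha^2\|w\|^2 .$$

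Therefore

$$\|y_+-x^*\|^2\le\Big(1-\frac1K\Big)\|y-x^*\|^2+\frac1K\|a-x^*\|^2 .$$

By induction, every point $y_+$ examined in Step 4 satisfies $\|y_+-x^*\|\le\|a-x^*\|$. This gives the second assertion, and also $\|y_+-a\|\le2\delta$, where $\delta:=\operatorname{dist}(a,X^*)$.

Consequently, $K$ is doubled only when $K<4\delta/\alpha$, and it never exceeds $\max\{4,8\delta/\alpha\}$. Each value of $K$ uses at most $24K$ evaluations, including that of $u(a)$. Summing the geometric series gives (3.1). □

In the next two lemmas we consider one execution of Step 3 and write

$$\nu_0:=\nu(y,H(y)),\qquad \nu_1:=\nu(y,H(z)),\qquad \Delta:=\|d_+-d\| .$$

Lemma 2.4(ii) and (iii) give

$$|\nu_0-\nu_1|\le2L\alpha,\qquad \Delta\le2. \tag{3.2}$$

The algorithm cannot compute $\nu_0$. A failure of the test nevertheless certifies that $\nu_0$ is small.

**Lemma 3.2.** *If $\nu_0\ge8L\alpha$, then (2.6) holds.*

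*Proof.* By (3.2), $\nu_1\ge6L\alpha>0$. Put $A:=\|d-w\|$. Lemma 2.4(i) and the Lipschitz condition give

$$2\langle H(z),d_+-d\rangle\le2\nu_0\langle d-w,d_+-d\rangle+2L\alpha(A+\|w\|)\Delta .$$

Since $\|d_+-w\|^2=A^2+\Delta^2+2\langle d-w,d_+-d\rangle$, it follows from (3.2) that

$$\begin{aligned}
&2\langle H(z),d_+-d\rangle-\nu_1\big(\|d_+-w\|^2+\|w\|^2\big)\\
&\qquad\le L\alpha\big(6A\Delta+2\|w\|\Delta-6(A^2+\Delta^2+\|w\|^2)\big)\le0 .
\end{aligned}$$

Division by $\|H(z)\|$ gives (2.6). □

The following estimate is the key to the analysis.

**Lemma 3.3.** *If $\|y_+-a\|\le K\alpha/2$, then*

$$\nu(y_+,H(y_+))\le\max\Big\{34L\alpha,\ \frac{\nu_0}{1+1/(3K)}\Big\}. \tag{3.3}$$

*Proof.* Let $g:=H(y_+)-H(z)$, so that $\|g\|\le L\alpha\Delta$. By Lemma 2.4(i), $\zeta:=\nu_1(d_+-w)-H(z)$ belongs to $N_S(y_+)$, and

$$H(y_+)+\zeta=\nu_1(d_+-w)+g. \tag{3.4}$$

*Case (i): $\nu_0<8L\alpha$.* Then $\nu_1<10L\alpha$, so the vector (3.4) has norm at most $17L\alpha$. Lemma 2.4(iv) at $y_+$ gives (3.3).

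*Case (ii): $\nu_0\ge8L\alpha$.* Put

$$p:=\frac{\nu_0}{1+1/(3K)},\qquad m:=\nu_1-\frac pK,\qquad f:=(p-\nu_1)w+g .$$

By (3.2) and $K\ge4$, we have $m\ge\nu_0/2$. The vector $w$ associated with $y_+$ is $w_+=w-d_+/K$. Thus (3.4) gives

$$H(y_+)+\zeta+pw_+=md_++f .$$

By Lemma 2.4(iv) at $y_+$, it suffices to prove $\|md_++f\|\le p$.

Monotonicity between $y$ and $y_+$ gives $\langle H(y_+),d_+\rangle\le\langle H(y),d_+\rangle$. Applying Lemma 2.4(ii) to $H(y)$ and to $H(z)$, both with $e=d_+$, we obtain

$$2\langle g,d_+\rangle\le(\nu_0-\nu_1)q(d_+)-\nu_0\Delta^2 .$$

Now use $\nu_0-p=p/(3K)$, $p-\nu_1=p-m-p/K$ and (2.4). They give

$$\begin{aligned}
2\langle f,d_+\rangle&\le(p-\nu_1)(1+\|d_+\|^2)+\frac p{3K}q(d_+)-\nu_0\Delta^2\\
&\le(p-m)(1+\|d_+\|^2)-\frac p{2K}-\nu_0\Delta^2 .
\end{aligned} \tag{3.5}$$

Next, $\|f\|\le|p-m|/2+p/(2K)+L\alpha\Delta$, so

$$\|f\|^2\le\frac34(p-m)^2+\frac{3p^2}{4K^2}+3L^2\alpha^2\Delta^2. \tag{3.6}$$

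Finally, since $\|d_+\|\le1$,

$$m^2\|d_+\|^2+m(p-m)(1+\|d_+\|^2)=mp\|d_+\|^2+m(p-m)\le p^2-(p-m)^2. \tag{3.7}$$

Combining (3.5)–(3.7), we find

$$\|md_++f\|^2\le p^2-\frac{(p-m)^2}4-\frac p{4K}\Big(2m-\frac{3p}K\Big)-(m\nu_0-3L^2\alpha^2)\Delta^2 .$$

The right-hand side is at most $p^2$, because $2m\ge\nu_0\ge p$ and $m\nu_0\ge32L^2\alpha^2$. □

Let $k_0$ be the least nonnegative integer with $2^{k_0}L\beta\ge r(x_0)$. For equations, $k_0=0$ whenever $\beta\ge R$.

**Theorem 3.4.** *Under Assumption 2.1, the sequences $\{x_k\}$ and $\{z_k\}$ of Algorithm 2.2 converge to a common point $x_\infty\in X^*$, and*

$$r(z_k)\le205L\alpha_k,\qquad\forall k\ge k_0. \tag{3.8}$$

*If $0<\varepsilon\le L\alpha_{k_0}$, then within*

$$C\Big(\frac{LR}{\varepsilon}+\log_2\frac{2L\beta}{\varepsilon}\Big) \tag{3.9}$$

*evaluations of $u$ the algorithm reports a point with $r(z_k)\le\varepsilon$, and all later reported points satisfy the same inequality. The constant $C$ is absolute.*

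*Proof.* For $x\in S$ define

$$\Gamma_\alpha(x):=\max_{x'\in S}\frac{2\alpha\langle H(x),x-x'\rangle}{\alpha^2+\|x-x'\|^2},\qquad G_k:=\Gamma_{\alpha_k}(x_k).$$

Comparing the quotients gives $\Gamma_{\alpha/2}\le2\Gamma_\alpha$. We also have $\Gamma_\alpha(x)\le r(x)$, since $\langle H(x),x-x'\rangle\le r(x)\|x-x'\|$ for $x'\in S$.

Consider the last value of $K$ in iteration $k$. Initially $y=a$ and $w=0$, so $\nu(y,H(y))=G_k$. If the iteration ends because (2.6) fails, then Lemma 3.2 gives $\nu(y,H(y))<8L\alpha_k$ at the final $y$. Otherwise, Lemma 3.3 applies $12K$ times, and Bernoulli's inequality gives $(1+1/(3K))^{12K}\ge16$. In both cases the final point $y=x_{k+1}$ satisfies

$$\nu(y,H(y))\le\max\{34L\alpha_k,\ G_k/16\}.$$

By (2.4), $G_{k+1}\le2\Gamma_{\alpha_k}(y)\le3\nu(y,H(y))$. Hence $G_{k+1}\le\max\{204L\alpha_{k+1},G_k/4\}$, and induction yields

$$G_k\le\max\{204L\alpha_k,\ 4^{-k}r(x_0)\}.$$

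For $k\ge k_0$ we have $4^{-k}r(x_0)\le L\alpha_k$, so $G_k\le204L\alpha_k$. Lemma 2.4(i) at $y=a$ gives

$$r(z_k)\le\|H(z_k)-H(x_k)+G_k\,d(a,u(a))\|\le L\alpha_k+G_k .$$

This proves (3.8).

By Lemma 3.1, $\{x_k\}$ is bounded. Since $\|z_k-x_k\|\le\alpha_k$ and $r(z_k)\to0$, every accumulation point solves (2.1). The distance from $x_k$ to such a point is nonincreasing, so both sequences converge to it.

Let $k$ be the first index with $205L\alpha_k\le\varepsilon$. Then $k>k_0$ and $\alpha_k>\varepsilon/(410L)$. Lemma 3.1 gives $\operatorname{dist}(x_j,X^*)\le R$ for all $j$. By (3.1), the point $z_k$ is therefore reported after at most $1+192k+384R/\alpha_k$ evaluations. This gives (3.9). □

The same algorithm becomes linearly convergent under the following condition.

**Assumption 3.5.** There is $\gamma>0$ such that $\gamma\operatorname{dist}(x,X^*)\le r(x)$ for all $x\in S$ near $x_\infty$.

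**Theorem 3.6.** *Under Assumptions 2.1 and 3.5, for all sufficiently large $k$, iteration $k$ of Algorithm 2.2 uses at most $C(1+L/\gamma)$ evaluations of $u$, where $C$ is absolute, and*

$$\|x_k-x_\infty\|\le2\,(1+205L/\gamma)\,\beta\,2^{-k}. \tag{3.10}$$

*If the error bound holds at all $x\in S$ with $\|x-x_0\|\le2R+\beta$, these conclusions hold for every $k\ge k_0$.*

*Proof.* Let $k\ge k_0$, and suppose that the error bound holds at $z_k$. By (3.8),

$$\operatorname{dist}(x_k,X^*)\le\alpha_k+r(z_k)/\gamma\le(1+205L/\gamma)\alpha_k .$$

The bound on evaluations now follows from (3.1). Lemma 3.1, applied to the solution nearest to $x_k$, gives $\|x_k-x_\infty\|\le2\operatorname{dist}(x_k,X^*)$. This proves (3.10). It remains to note that $z_k\to x_\infty$ and that $\|z_k-x_0\|\le2R+\beta$ for every $k$. □

**Remark 3.7.** Theorems 3.4 and 3.6 apply to every observed map $\lambda(x)H(x)$ with an arbitrary unknown function $\lambda>0$, the residual being measured by $H$. They hold simultaneously for all monotone Lipschitz maps with the observed directions.

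For $S=\mathbb R^n$, the nonsingularity condition of [22] implies Assumption 3.5. Indeed, a Lipschitz map whose generalized Jacobian at a point contains only nonsingular matrices has a local Lipschitz inverse [3, Theorem 7.1.1]. We do not use the local strong monotonicity asserted in [22, Lemma 3.7], which fails for a rotation of the plane through a right angle.

We turn to Algorithm 2.5. Define

$$C_k:=t_k(x_k-S),\qquad \phi_k(v):=t_k\langle H(x_k),v+x_k-x_0\rangle-\tfrac12\|v\|^2,\qquad V_k:=\max_{v\in C_k}\phi_k(v).$$

The maximizer is the projection of $t_kH(x_k)$ onto $C_k$, namely $v_k:=t_kF(x_k)$. By strong concavity,

$$\phi_k(v)\le V_k-\tfrac12\|v-v_k\|^2,\qquad\forall v\in C_k. \tag{3.11}$$

**Lemma 3.8.** *For every $k$ there is $b_k\in S$ such that*

$$t_kx_k=x_0+(t_k-1)b_k. \tag{3.12}$$

*Moreover, $V_{k+1}\le V_k$.*

*Proof.* For $k=0$, any $b_0\in S$ satisfies (3.12). Assume (3.12) for $k$. Write $t:=t_k$, $s:=t_{k+1}$ and $E(x):=x-H(x)$, and let

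$$y:=z_k-F(z_k)=P_S(E(z_k)).$$

The algorithm gives

$$(1+\tau)(sx_{k+1}-x_0)=(t-1)b_k+\tau sy .$$

The coefficients on the right are nonnegative and sum to $(1+\tau)(s-1)$. This proves (3.12) for $k+1$.

Put $v:=s(x_{k+1}-y)\in C_{k+1}$. Steps 1 and 2 give

$$sx_{k+1}=tx_k+\tau x_0-\tau v,\qquad s(x_{k+1}-z_k)=\tau(v_k-v). \tag{3.13}$$

The first identity and (3.12) imply

$$(1+\tau)(tx_k-v)=\tau(t-1)b_k+sy .$$

Here the coefficients on the right sum to $(1+\tau)t$. Thus $v$ also belongs to $C_k$.

The same identity shows that

$$s(v+x_{k+1}-x_0)=t(v+x_k-x_0)=\frac{st}\tau(x_k-x_{k+1}).$$

Monotonicity of $H$ and (3.11) therefore give

$$\phi_{k+1}(v)\le\phi_k(v)\le V_k-\tfrac12\|v-v_k\|^2. \tag{3.14}$$

It remains to compare $\phi_{k+1}(v)$ with $V_{k+1}$. Since $H$ is monotone and $L$-Lipschitz, $E$ is $\ell$-Lipschitz. Let $y'\in S$ and $v':=s(x_{k+1}-y')$. The projection inequality $\langle E(z_k)-y,y'-y\rangle\le0$ yields

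$$\begin{aligned}
\phi_{k+1}(v')-\phi_{k+1}(v)&=s^2\Big(\langle E(x_{k+1})-y,y'-y\rangle-\tfrac12\|y'-y\|^2\Big)\\
&\le\tfrac12s^2\|E(x_{k+1})-E(z_k)\|^2\le\tfrac12\|v-v_k\|^2 .
\end{aligned}$$

The last step uses (3.13) and $\tau\ell=1$. Maximizing over $y'$ and adding (3.14) gives $V_{k+1}\le V_k$. □

**Theorem 3.9.** *Under Assumption 2.1, the point $x_k$ of Algorithm 2.5, which requires $2k$ evaluations of $F$, satisfies*

$$\|F(x_k)\|\le\frac{\ell(\ell+1)R}{k+\ell}. \tag{3.15}$$

*Proof.* Let $x^*$ be the solution nearest to $x_0$, and put $v^*:=x_0-x^*$. By (3.12),

$$t_kx_k-v^*=(t_k-1)b_k+x^*\in t_kS,$$

so $v^*\in C_k$. Monotonicity, (3.12) and (2.1) give

$$\phi_k(v^*)\ge t_k\langle H(x^*),x_k-x^*\rangle-\tfrac12R^2\ge\langle H(x^*),v^*\rangle-\tfrac12R^2 .$$

Since $x_0-v_0\in S$, (2.1) also gives $\langle H(x^*),v_0\rangle\le\langle H(x^*),v^*\rangle$. Consequently,

$$\begin{aligned}
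V_0&=\langle H(x_0)-H(x^*),v_0\rangle-\tfrac12\|v_0\|^2+\langle H(x^*),v_0\rangle\\
&\le\tfrac12L^2R^2+\langle H(x^*),v^*\rangle .
\end{aligned}$$

By (3.11) and Lemma 3.8,

$$\|v_k-v^*\|^2\le2\big(V_0-\phi_k(v^*)\big)\le\ell^2R^2 .$$

Hence $t_k\|F(x_k)\|\le(\ell+1)R$, which is (3.15). □

**Corollary 3.10.** *Under Assumption 2.1, restart Algorithm 2.5 from its current iterate whenever $\|F\|$ has been halved, and stop at a zero of $F$. Every cycle is finite. A cycle whose initial point $x$ satisfies $\gamma\operatorname{dist}(x,X^*)\le\|F(x)\|$ with $\gamma>0$ has at most $2\ell(\ell+1)/\gamma$ iterations.*

*Proof.* Apply (3.15) to each cycle and use $\ell\ge1$. □

## 4 Lower Bounds and an Example

A deterministic method chooses $N$ evaluation points and then an output. Each choice may depend on $x_0$, on the problem constants, and on the values already received. We use the resisting oracle argument of Nemirovsky [14] in the following form.

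**Lemma 4.1.** *Let $M\in\mathbb R^{n\times n}$. Let $W_1\subset\dots\subset W_{2N+2}$ be subspaces with $\dim W_j=j$ and $MW_j\subseteq W_{j+1}$ for $j\le2N+1$, and let $g\in W_1$. For every deterministic method there is an orthogonal matrix $Q$ such that its output $\hat x$ for the map*

$$x\mapsto Q\big(g+MQ^T(x-x_0)\big)$$

*satisfies $Q^T(\hat x-x_0)\in W_{2N+2}$.*

*Proof.* We define $Q$ as an isometry on successively larger subspaces, starting arbitrarily on $W_1$. Suppose that it is defined on $W_{2i-1}$ when the $i$th query $x$ arrives. Extend it to $W_{2i}$ so that $x-x_0\in QW_{2i}$, and then extend it arbitrarily to $W_{2i+1}$. This determines the answer, and later extensions do not change it. Treat the output as query $N+1$, which needs no answer, and then extend $Q$ to $\mathbb R^n$. □

Bounds like those in part (i) below are known [14, 15, 20]. We include them for comparison with Section 3. Part (ii) builds on the same shift matrix.

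**Theorem 4.2.** *Fix $N\ge1$, $L>0$ and a deterministic method.*

*(i) Let $n=2N+3$, $S=\mathbb R^n$ and $0\le\gamma<L/2$, and let the method evaluate $H$. There is an affine map satisfying Assumption 2.1, strongly monotone with modulus $\gamma$ when $\gamma>0$, for which $H(x_0)\ne0$ and*

$$\|H(\hat x)\|\ge n^{-1/2}(1-2\gamma/L)^{n-1}\|H(x_0)\| .$$

*For $\gamma=0$, the right-hand side equals $LR/n$, and $R>0$ can be prescribed.*

*(ii) Let $n=4N+5$ and $R>0$, and let the method evaluate only $F$, without knowing $S$. There are an affine map satisfying Assumption 2.1 and a hyperplane $S$, with $\operatorname{dist}(x_0,X^*)=R$, for which*

$$\|F(\hat x)\|\ge\frac{L^2R}{16N+16+3L}. \tag{4.1}$$

*Proof.* On $\mathbb R^m$, define the orthogonal matrix $U$ by $Ue_i=e_{i+1}$ for $i<m$ and $Ue_m=-e_1$. Then $I-U$ is nonsingular and $(I-U)\mathbf 1=2e_1$, where $\mathbf 1=(1,\dots,1)^T$. Our assumptions are invariant under isometries, so we work in the coordinates $\xi=Q^T(x-x_0)$ of Lemma 4.1.

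(i) Take $m=n$, $\theta:=1-2\gamma/L$ and $M:=\frac L2(I-\theta U)$. Let $g$ be a positive multiple of $e_1$, and let $W_j:=\operatorname{span}\{e_1,\dots,e_j\}$. The map $g+M\xi$ has the required constants.

The vector $c:=(\theta^{n-1},\dots,\theta,1)^T$ is orthogonal to $MW_{n-1}$ and has norm at most $\sqrt n$. For $\xi\in W_{n-1}$ it follows that

$$\sqrt n\,\|g+M\xi\|\ge\langle c,g\rangle=\theta^{n-1}\|g\| .$$

If $\gamma=0$, the unique solution is $-\|g\|\mathbf 1/L$, so $R=\sqrt n\,\|g\|/L$.

(ii) Take $m=4N+4$, and put

$$J:=\frac L4(I-U),\qquad b:=\frac L{2\sqrt m}\mathbf 1,\qquad 
A:=\begin{pmatrix}J&b\\-b^T&0\end{pmatrix},\qquad M:=\begin{pmatrix}J&b\\0&1\end{pmatrix}.$$

Let $\xi^*:=(0,-R)$, $H(\xi):=A(\xi-\xi^*)$ and $S:=\mathbb R^m\times\{-R\}$. The map $H$ is monotone, and $\|A\|\le\|J\|+\|b\|\le L$. Its natural residual is

$$F(\xi)=M(\xi-\xi^*)=g+M\xi,\qquad g:=R\,(b,1).$$

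Since $M$ is nonsingular, $\xi^*$ is the only solution.

We have $Jb=L^2e_1/(4\sqrt m)$. Hence Lemma 4.1 applies with

$$W_j:=\operatorname{span}\{(b,1),(e_1,0),\dots,(e_{j-1},0)\}.$$

The output has the form $\xi=t(b,1)+(h,0)$, where $h$ is supported on the first $m/2-1$ coordinates. The first block of $F(\xi)$ is

$$f=(R+t)b+tJb+Jh .$$

The vector $Jh$ is supported on the first $m/2$ coordinates, and its entries sum to zero. Thus the sum of the first half of the entries of $f$, minus the sum of the second half, equals $tL^2/(4\sqrt m)$. The Cauchy–Schwarz inequality gives $|t|\le4m\|f\|/L^2$.

The second half of $f$ has norm $|R+t|L/(2\sqrt2)$, so $|R+t|\le3\|f\|/L$. Adding the two estimates gives $R\le(4m+3L)\|f\|/L^2$, which proves (4.1). □

By part (i), the order $LR/\varepsilon$ in Theorem 3.4 cannot be improved uniformly in the dimension, even with full values of $H$. For $L/\gamma\ge4$ and small $\varepsilon$, the same is true of the order $(L/\gamma)\log(1/\varepsilon)$ given by Theorem 3.6.

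For $L\ge1$, the bounds (3.15) and (4.1) agree up to an absolute factor. Separate access to $H$ and $P_S$ allows the residual $O(LR/N)$ [2]. Hence, for $N\ge L\ge1$, merging them into $F$ loses a factor of order $L$.

Finally, we show that the methods of [22] do not extend to all natural residuals.

**Example 4.3.** Fix $\beta>0$ and $\rho,\sigma\in(0,1)$. Let $\alpha$ be the largest of the numbers $\beta\rho^i$, $i\ge0$, that is less than one. For $s>0$ put

$$c:=\frac1\alpha-1,\qquad B:=3(1+c)(1+s^2)-c-s^2,\qquad b:=\frac Bs .$$

Note that $c>0$ and $B>1$. Let $S:=\mathbb R\times\{0\}$ and

$$H(x):=\begin{pmatrix}c&b\\b&1+b^2/c\end{pmatrix}x,\qquad\text{so that}\qquad F(x)=\begin{pmatrix}c&b\\0&1\end{pmatrix}x .$$

The first matrix is symmetric positive definite, and the second is nonsingular. Start from $x_0:=(1,s)^T$ with $d_0=-F(x_0)=-(c+B,s)^T$. Then

$$F(x_0+td_0)=\big(c+B-t(c^2+cB+B),\ (1-t)s\big)^T .$$

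For $t\ge1$, the first entry is negative and the second is nonpositive, so (2.2) fails. For $t=\alpha$, this vector equals $c\alpha x_0$. The angle between $x_0$ and $F(x_0)$ tends to zero with $s$, so (2.2) accepts $\alpha$ when $s$ is small. Formula (2.3) then gives

$$x_1=\Big(1-\alpha\,\frac{c+B+s^2}{1+s^2}\Big)x_0=-2x_0 .$$

The MPRP and TPRP directions of [13, 22] lie in the span of $F(x_k)$, $F(x_{k-1})$ and $d_{k-1}$. They satisfy $\langle d_k,F(x_k)\rangle=-\|F(x_k)\|^2$. When the three vectors are collinear, this forces $d_k=-F(x_k)$. By linearity and induction, both methods generate the divergent sequence $x_k=(-2)^kx_0$.

## 5 Conclusions

For solvable monotone Lipschitz problems, the separating hyperplanes alone carry enough information for the optimal sublinear and linear evaluation complexities, and no problem constant is needed to attain them. These rates therefore extend to every positive multiple of a monotone Lipschitz map. The natural residual also admits a $1/N$ rate, and for $L\ge1$ we have determined its dependence on $L$ up to an absolute factor.

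The constants for Algorithm 2.2 are not optimized, and we have not tested either method numerically. Three questions remain: the effect of solving (2.5) inexactly, the optimal rate when only the direction of the natural residual is observed, and the optimal rate when several blocks of $H$ are normalized separately.
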